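# Uninvadable regimes of state based replicator dynamics

Claude

*Autonomous unpublished manuscript*

**keywords**: replicator dynamics, state based models, reproductive value, dynamic programming, invasion exponent, phenotype switching, Owner-Intruder game

**Abstract:**
We ask which long-term regimes of state based replicator dynamics, including cycles and chaos, resist invasion. Populations are infinite and asexual, and time is continuous. A mutant may have any finite number of costless internal states, which it may pass to its offspring.

Suppose that the rates are analytic, that individuals occasionally observe a random sample of the population, and that the states of some resident communicate and cover all situations of the game. We prove that a regime is then uninvadable if and only if the actions in use solve the time-dependent dynamic programming equations for reproductive value. In that case selection among the residents has stopped.

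For classical population games whose residents switch irreducibly between states at constant rates, no observations are needed. A regime is uninvadable if and only if it is a rest point at a Nash equilibrium. Every other regime is invaded by a mutant with at most one state more than the largest resident. The reason is that, in any bounded ergodic environment, such a switching strategy is strictly improved by adding one state, unless all its states have the same growth rate. For these games we also bound the best invasion rate in terms of the entropy of the regime. The Owner-Intruder game serves as an example.

## 1 Introduction

Houston and McNamara (1999) predict behaviour by dynamic programming: in each state, an individual should choose the action that maximizes its reproductive value. Replicator dynamics instead follow the frequencies of competing strategies. Argasinski and Rudnicki (2019) set out to join the two approaches by adding equations for changes of state to the equations of selection. Related dynamics were introduced by Brunetti et al. (2018). It remains to be explained when the outcome of such dynamics obeys dynamic programming.

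At a rest point this is a classical matter, because the environment is constant. But selection need not lead to a rest point. Even matrix games produce cycles and chaos (Skyrms 1992; Hofbauer and Sigmund 1998). If all actions coexist on such an attractor, each has long-term growth rate zero, so no pure or mixed strategy invades. These attractors therefore look like end points of evolution that static theory misses. Rand et al. (1994) developed a general notion of evolutionarily stable attractors. Chakraborty et al. (2026) recently extended the evolutionarily stable state to periodic orbits of the classical replicator equation, and asked how chaotic populations should be treated.

We show that the picture changes once mutants may have internal states.

- **General games (Theorem 1).** Assume analytic rates, an arbitrarily small rate of observing the population, and one resident whose states communicate and cover all situations. Then a regime resists all finite-state mutants exactly when it obeys dynamic programming with perfect foresight.
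- **One more state (Theorem 2).** In a bounded ergodic environment, an irreducible strategy that switches blindly at constant rates is beaten by one with a single extra state, unless its states all grow at the same rate.
- **Classical games (Theorems 3 and 4).** For residents of this blind kind, the only uninvadable regimes are Nash rest points. In a regime of zero entropy, such as a cycle, blind mutants can approach the full advantage of always playing a best reply.

The closest earlier results concern dispersal and bet-hedging. Temporal variation is known to favour some movement over none (Holt and McPeek 1996; Hutson et al. 2001), and this is the easy step of Theorem 3. Cantrell et al. (2021) relate evolutionary stability to ideal free distributions in periodic environments, using strategies that depend explicitly on time. Optimal or evolutionarily stable switching rates have been found within fixed sets of phenotypes (Ishii et al. 1989; Kussell and Leibler 2005; Mayer et al. 2017), also when the fluctuations come from a game (Rosenbloom and Allen 2014). Memory is known to help in particular models (Friedman et al. 2014; Marzen and Crutchfield 2018). To our knowledge, neither the characterization for arbitrary ergodic regimes nor the result on one extra state was known. The origins of the tools are given where they are used.

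## 2 Methods

### 2.1 Games, states and strategies

We use the event based description of Argasinski and Rudnicki (2019). The part of an individual's state that affects payoffs, such as its role, stage or energy level, will be called its **situation**. There are finitely many situations $i$, each with finitely many actions $a$. A pair $c=(i,a)$ is a **class**.

Numbers of individuals are divided by a fixed upper bound on the population size. Let $\xi_c$ be the resulting density of class $c$, and let $\xi_0=1-\sum_c\xi_c$. The probability vector $\xi$ is the **environment**.

An individual of class $c$ is removed at rate $d_c(\xi)$, by death or by a move. It also has finitely many channels $e\in E_c$. Channel $e$ yields one individual in situation $j(e)$ at rate $W_e(\xi)\ge0$. This is either a newborn or the same individual after a move. These rates are products of interaction rates with demographic or switching payoffs, and we assume that they are Lipschitz.

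In addition, each individual makes **sightings** at a constant rate $\kappa\ge0$. A sighting is a label $b$ drawn from $\xi$, where $b=0$ means an empty place. It has no demographic effect.

A **strategy** consists of:

- a finite set $X$ of states, with a class $c(x)=(i(x),a(x))$ for each $x\in X$;
- for each $x$ and $e\in E_{c(x)}$, a probability distribution $\zeta_e(x,\cdot)$ on the states with situation $j(e)$;
- constant switching rates $\Lambda_{xy}\ge 0$ between distinct states with the same situation, with $\Lambda_{xx}=-\sum_{y\ne x}\Lambda_{xy}$;
- stochastic matrices $P_b$ that preserve the situation and give the change of state after sighting $b$.

Several states may share a situation, and the difference between them serves as memory. The row vector $n$ of densities of carriers satisfies $\dot n=nA(\xi)$, where

$$
A_{xy}=\sum_{e\in E_{c(x)}}W_e\,\zeta_e(x,y)-d_{c(x)}\delta_{xy}+\Lambda_{xy}+\kappa\sum_b\xi_b\big(P_b(x,y)-\delta_{xy}\big).\tag{1}
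$$

For finitely many competing strategies $s$ we obtain

$$
\dot n_s=n_sA_s(\xi),\qquad \xi_c=\sum_s\sum_{x:\,c(x)=c}n_{s,x}.\tag{2}
$$

Written in terms of strategy frequencies, state distributions and population size, (2) is the state based replicator dynamics. For purely frequency dependent models we add the mean growth rate to every $d_c$, which may then have either sign. This keeps the total density equal to one.

### 2.2 Regimes and invasion exponents

A **regime** is a compact invariant set $\Omega$ of (2), with its flow $\theta_t$ $(t\in\mathbb R)$ and an ergodic invariant probability measure $\mu$. We exclude the measure concentrated on the empty population. For a function $f$ on $\Omega$ we write $f(t)$ for $f(\theta_t\omega)$.

The **residents** are the strategies with $n_s\ne0$ almost surely (a.s.). For each of them

$$
t^{-1}\log|n_s(t)|\to0\quad\text{a.s.}\tag{3}
$$

Indeed, $\log|n_s|$ has a bounded derivative, so the limit exists by the ergodic theorem. It is zero by recurrence.

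For any strategy, let $U(t_0,t)$ solve $\partial_tU=UA(t)$ with $U(t_0,t_0)=I$. Its **invasion exponent** is the a.s. constant limit

$$
\lambda=\lim_{t\to\infty}t^{-1}\log\|U(0,t)\|.
$$

The strategy **invades** if $\lambda>0$ (Metz et al. 1992; Rand et al. 1994). A regime is **uninvadable** if no strategy invades.

A strategy is **communicating** if all entries of $U(0,1)$ are bounded away from zero on $\Omega$. This holds whenever the transitions whose rates are bounded away from zero form a strongly connected graph. By (3), a communicating resident has $\lambda=0$.

## 3 Results

| Symbol | Meaning |
|---|---|
| $i,\ a,\ c=(i,a)$ | situation, action, class |
| $x,y,z$ | states of a strategy |
| $\xi$, $\kappa$ | environment, rate of sightings |
| $A$, $\lambda$ | growth matrix and invasion exponent |
| $u$, $v$, $k$ | state weights, reproductive values, growth rate of total value |
| $w$ | gain of a detour |
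| $\mathcal D$ | derivative along the flow |
| $\langle f,g\rangle$ | $\int fg\,d\mu$, summed over components for vectors |

**Table 1. Main symbols**

**Plan of the paper:**

- reproductive values and a test for invasion (Sections 3.1–3.2);
- the characterization for general games (Sections 3.3–3.5);
- classical games, where one extra state is enough (Section 4);
- the Owner-Intruder game (Section 5).

### 3.1 Reproductive values along a regime

Sections 3.1 and 3.2 use only that $\theta_t$ is an ergodic measurable flow on a standard probability space and that the rates are bounded and measurable. They therefore apply to external environments too. Both lemmas are proved in Appendix 1.

Fix a communicating strategy with state set $X$ and matrix $A$. The first lemma is a standard form of demographic ergodicity (see Tuljapurkar 1990; Lion 2018).

**Lemma 1.** *There are a row vector $u$, a column vector $v$ and a bounded scalar $k$, all functions on $\Omega$, such that*

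$$
\dot v+Av=kv,\qquad -\dot u+uA=ku,\qquad uv=1,\qquad \int k\,d\mu=\lambda.\tag{4}
$$

*The entries of $u$ and $v$ lie between positive constants. Both $v$ and $k$ are measurable functions of $(A(t))_{t\ge0}$. If $\hat U(t_0,t)=e^{-\int_{t_0}^tk}\,U(t_0,t)$, then $\hat U(0,t)-v(0)u(t)$ tends to zero exponentially, uniformly on $\Omega$.*

Let $\mathcal D$ be the generator of the group $f\mapsto f\circ\theta_t$ on real $L^2(\mu)$. Then $\mathcal D^*=-\mathcal D$. Its domain contains every bounded function that is uniformly Lipschitz along orbits. Put $L=\mathcal D+A-k$, so that

$$
Lv=0,\qquad (e^{tL}f)(0)=\hat U(0,t)f(t).
$$

We will use two standard strong limits, valid for the generator $Z$ of any strongly continuous semigroup (Engel and Nagel 2000):

$$
\lim_{\gamma\to\infty}\gamma(\gamma-Z)^{-1}=I,\qquad 
\lim_{N\to\infty}\Big[\tfrac Nt\big(\tfrac Nt-Z\big)^{-1}\Big]^N=e^{tZ}.\tag{5}
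$$

### 3.2 Mutants that take a detour

A **detour** consists of a finite, possibly empty, set $Y$ of new states and an entry map $\sigma:X\to X\cup Y$ that preserves the situation. The new states have classes and transition rules as in Section 2.1, and their transitions may lead to $Y$ or to $X$. Let $M$ and $B$ be the corresponding $Y\times Y$ and $Y\times X$ blocks of (1). We require that the propagator $\hat U_M$ of $M-k$ decay exponentially, uniformly on $\Omega$.

Extend the reproductive value to $Y$ by

$$
v_Y(0)=\int_0^\infty\hat U_M(0,t)B(t)v(t)\,dt.\tag{6}
$$

This is the unique bounded solution of $(\mathcal D+M-k)v_Y+Bv=0$. The **gain** of the detour is the vector

$$
w_x=v_{\sigma(x)}-v_x,\qquad x\in X.
$$

**Lemma 2.** *Add the states $Y$ to the strategy, and let each $x\in X$ with $\sigma(x)\neq x$ switch to $\sigma(x)$ at the additional rate $\varepsilon$. As $\varepsilon\to0$, the new strategy has exponent at least*

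$$
\lambda+\varepsilon\langle u,w\rangle-O(\varepsilon^2).
$$

This is the usual sensitivity formula for stochastic growth rates (Tuljapurkar 1990; McNamara 1997), adapted to perturbations that create states.

### 3.3 The characterization

For values $V=(V_i)$ attached to situations and a class $c=(i,a)$, put

$$
\mathcal H_c(V)=\sum_{e\in E_c}W_eV_{j(e)}-d_cV_i.
$$

An **informed lineage** is a rare subpopulation that knows the whole orbit of the residents. At each time it divides its density $m_i$ in situation $i$ into parts $m_{(i,a)}\ge0$, in any measurable way. Thus

$$
\dot m_j=\sum_c m_c\sum_{e\in E_c:\ j(e)=j}W_e-\sum_a m_{(j,a)}d_{(j,a)}.
$$

**Theorem 1.** *Let $\kappa>0$, and let the rates be real analytic in a neighbourhood of $\xi(\Omega)$. Suppose that some resident is communicating and has a state in every situation. Then the following are equivalent.*

*(a) The regime is uninvadable.*

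*(b) There are functions $V_i$ on $\Omega$, lying between positive constants and Lipschitz along orbits, and a bounded function $k$ of mean zero, such that a.s.*

$$
\dot V_i+\max_a\mathcal H_{(i,a)}(V)=kV_i\quad\text{for all }i,\tag{7}
$$

*and the maximum is attained at every $a$ with $\xi_{(i,a)}>0$.*

*(c) Along almost every orbit, every informed lineage has $\limsup_{t\to\infty} t^{-1}\log|m(t)|\le0$.*

*When these hold, the total reproductive values $T_s=\sum_xn_{s,x}V_{i(x)}$ of the residents keep constant ratios along almost every orbit.*

Equation (7) is the dynamic programming equation for the fluctuating environment that the population itself generates. The main point is that (a) implies (c). If perfect knowledge of the future allows invasion, then so does a finite memory fed by rare sightings, even in a chaotic regime.

In Sections 3.4 and 3.5 the assumptions of Theorem 1 are in force, and $u,v,k$ belong to the resident named there.

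### 3.4 Choosing the moment by sightings

Let $\mathcal K$ be the $L^2$ closure of the set of positive multiples of gains of detours. If (a) holds, Lemma 2 gives

$$
\langle u,w\rangle\le0\quad\text{for all }w\in\mathcal K.\tag{8}
$$

This is an inequality on average. To make it pointwise we use mutants that deviate only after rare and very informative runs of sightings. The idea of acting only on such evidence appears in the theory of learning with finite memory (Hellman and Cover 1970). Write $\mathbf e_x$ for the unit column vector of state $x$.

**Lemma 3.** *Assume (a). Let $f$ be a bounded measurable function of the trajectory $(\xi(t))_{t\in\mathbb R}$. If $f\mathbf e_x\in\mathcal K$, then $f\le0$ a.s.*

**Proof.** *Step 1: $\mathcal K$ is invariant under $e^{tL}$.* Take a detour $(Y,\sigma)$ with gain $w$. Add a copy $X'$ of $X$, within which individuals and their offspring follow the resident's rules. Let each $x'$ also switch to $\sigma(x)$ at rate $\gamma$, and use $x\mapsto x'$ as the new entry map.

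The new diagonal block is $A-\gamma$. Since $\hat U$ is bounded and the enlarged system is block triangular, this is again a detour. Its gain $w'$ satisfies $L(v+w')+\gamma(w-w')=0$, so

$$
w'=\gamma(\gamma-L)^{-1}w.
$$

This bounded operator therefore preserves $\mathcal K$, and by (5) so does $e^{tL}$ for $t\ge0$.

*Step 2: $\mathcal K$ is invariant under $S_b=\xi_bP_b$.* Again add a copy $X'$ with entry map $x\mapsto x'$. This time let $x'$ return to $x$ at rate $\gamma$. After sighting $b$, an individual that would have gone to $y'$ goes to $\sigma(y)$ instead.

The new diagonal block $A-\gamma-\kappa S_b$ has nonnegative off-diagonal entries and is entrywise at most $A-\gamma$. So this is a detour, and its gain satisfies

$$
(\gamma-L+\kappa S_b)w'=\kappa S_bw.
$$

By (5), $\gamma w'/\kappa\to S_bw$ as $\gamma\to\infty$.

*Step 3: runs of sightings.* Choose times $0\le t_1\le\dots\le t_N\le1$ and labels $b_1,\dots,b_N$. By Steps 1 and 2,

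$$
e^{t_1L}S_{b_1}e^{(t_2-t_1)L}\cdots S_{b_N}e^{(2-t_N)L}(f\mathbf e_x)\in\mathcal K.
$$

For this vector, (8) reads $\int\psi\,\Gamma\,(f\circ\theta_2)\,d\mu\le0$, where

$$
\psi=\prod_{l=1}^N\xi_{b_l}(t_l),\qquad 
\Gamma=u(0)\hat U(0,t_1)P_{b_1}\hat U(t_1,t_2)\cdots P_{b_N}\hat U(t_N,1)\,\hat U(1,2)\mathbf e_x.
$$

Multiplication by $P_b$ preserves the sum of a nonnegative row vector. Multiplication by $\hat U(t,t')$ changes the logarithm of that sum by at most a constant times $t'-t$. The entries of $\hat U(1,2)$ lie between positive constants. Hence $\alpha_1\le\Gamma\le\alpha_2$, with positive constants that do not depend on $N$, the times or the labels. It follows that

$$
\int\psi\,\big(\alpha_1f^+-\alpha_2f^-\big)\circ\theta_2\;d\mu\le0.\tag{9}
$$

*Step 4: approximation.* Inequality (9) is linear in $\psi$, so it holds for all polynomials with nonnegative coefficients in the variables $\xi_b(t)$, $0\le t\le1$. Each $\xi(t)$ lies in a simplex. Bernstein approximation therefore extends (9) to nonnegative continuous functions of finitely many $\xi(t)$. By density in $L^1$, it holds for every bounded $\psi\ge0$ that is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $(\xi(t))_{0\le t\le1}$.

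The vector field (2) is analytic and $\Omega$ is compact. So the Taylor series of $t\mapsto\xi(t)$ have a common positive radius of convergence, and repeated expansion shows that every $\xi(t)$, $t\in\mathbb R$, is $\mathcal F$-measurable. We may thus take for $\psi$ the indicator of $\{f\circ\theta_2>0\}$. This gives $\int f^+d\mu=0$. ∎

### 3.5 Derivation of the dynamic programming equations

**Proof of Theorem 1.** *(a) implies (b).* By Lemma 1, the functions $v$, $k$ and $\dot v=kv-Av$ depend only on the trajectory of $\xi$. Also $\int k\,d\mu=0$.

Let $x$ and $y$ have the same situation. The detour with no new states that sends $x$ to $y$, and fixes the other states, has gain $(v_y-v_x)\mathbf e_x$. Lemma 3 gives $v_y\le v_x$, and by symmetry $v_y=v_x$. So we can write $v_x=V_{i(x)}$. For $c=(i,a)$ define

$$
f_c=\dot V_i+\mathcal H_c(V)-kV_i.
$$

The switching and sighting terms of (1) annihilate vectors that depend only on the situation. Thus (4) says that $f_{c(x)}=0$ for every $x\in X$.

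Now take any class $c=(i,a)$ and a state $x$ with $i(x)=i$. Add one state of class $c$, entered from $x$. It ignores sightings, its channels lead to resident states in the required situations, and it switches back to $x$ at a large rate $\gamma$. The only nonzero component of the gain satisfies

$$
(\gamma+d_c+k-\mathcal D)w_x=f_c.
$$

By (5), $\gamma w_x\to f_c$, so $f_c\mathbf e_x\in\mathcal K$. Lemma 3 gives $f_c\le0$, which proves (7).

For any resident $s$, equations (1) and (2) give

$$
\dot T_s=kT_s+\sum_xn_{s,x}f_{c(x)}.\tag{10}
$$

Divide by $T_s$ and take time averages. By (3) and $\int k\,d\mu=0$, the nonpositive function $\sum_xn_{s,x}f_{c(x)}/T_s$ has mean zero. Hence $n_{s,x}f_{c(x)}=0$ a.s. for all $s$ and $x$, and every action in use attains the maximum.

*(b) implies (c).* For an informed lineage,

$$
\frac d{dt}\sum_im_iV_i=\sum_{c=(i,a)}m_c\big(\dot V_i+\mathcal H_c(V)\big)\le k\sum_im_iV_i.
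$$

The time average of $k$ is zero, and the $V_i$ are bounded below.

*(c) implies (a).* The carriers of any strategy, counted by class, form an informed lineage.

Finally, under (b) equation (10) reduces to $\dot T_s=kT_s$ for every resident. ∎

Theorem 1 does not exclude purely ecological oscillations. For instance, if each situation has only one action, no mutant can change anything. What it excludes is any oscillation of the strategy frequencies weighted by reproductive value.

## 4 Special case: classical population games

Let there be a single situation. Action $a$ has growth rate $F_a(p)$, a Lipschitz function of the distribution $p$ of actions. Put

$$
r_a=F_a(p)-\sum_{a'}p_{a'}F_{a'}(p).
$$

The distribution $p$ is a Nash equilibrium when $r_a\le0$ for all $a$.

A **switcher** is a strategy that ignores sightings, whose offspring inherit the parent's state, and whose matrix $\Lambda$ is irreducible. Its growth matrix is

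$$
A=\operatorname{diag}(r_{a(x)})+\Lambda.\tag{11}
$$

Every switcher is communicating. Populations of one-state switchers follow the classical replicator equation. In this section we need neither sightings nor analyticity.

### 4.1 One more state

**Theorem 2.** *Let the $r_a$ be arbitrary bounded measurable functions on an ergodic flow, as in Section 3.1. Consider a switcher (11) with $m$ states for which the functions $r_{a(x)}$, $x\in X$, are not all a.s. equal. Then some switcher with $m+1$ states has a strictly larger exponent. It is obtained by adding one state, which plays an action already in use, is entered from one old state and is left to one old state.*

**Proof.** Suppose that no such addition increases the exponent. On $L^2(\mu)$ put

$$
D_x=\mathcal D+r_{a(x)}-k,\qquad R_x=\gamma(\gamma-D_x)^{-1}.
$$

Here $\gamma$ is any number larger than all $\sup|r_{a(x)}-k|$ and all $|\Lambda_{xx}|$. Equations (4) become

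$$
D_yv_y=-\sum_z\Lambda_{yz}v_z,\qquad D_y^*u_y=-\sum_ju_j\Lambda_{jy}.\tag{12}
$$

In this proof $j$ also denotes a state.

Consider a new state that plays $a(x)$, is entered from $j$, and is left to $y$ at rate $\gamma$. Its value (6) is $R_xv_y$. By Lemma 2,

$$
\langle u_j,R_xv_y\rangle\le\langle u_j,v_j\rangle\quad\text{for all }j,x,y\text{ and all such }\gamma.\tag{13}
$$

*Step 1: equality spreads along the transitions.* Fix $j$, and call $x$ tight if $\langle u_j,v_x\rangle=\langle u_j,v_j\rangle$. The matrix $Q=I+\Lambda/\gamma$ is stochastic, and (12) gives

$$
v_x=\sum_yQ_{xy}R_xv_y.
$$

If $x$ is tight, then (13) must be an equality whenever $\Lambda_{xy}>0$, for every admissible $\gamma$. Letting $\gamma\to\infty$ shows that each such $y$ is tight. The state $j$ is tight and $\Lambda$ is irreducible, so all states are tight. Thus

$$
\langle u_j,v_y\rangle=\langle u_j,v_j\rangle\quad\text{for all }j,y,\tag{14}
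$$

and (13) is an equality whenever $\Lambda_{xy}>0$.

*Step 2: expansion in $1/\gamma$.* We have $\gamma(R_x-I)=D_xR_x$, and this equals $R_xD_x$ on the domain of $\mathcal D$. By (13) and (14), $\langle u_j,R_xD_xv_y\rangle\le0$, with equality if $\Lambda_{xy}>0$. Letting $\gamma\to\infty$ gives

$$
\langle u_j,D_xv_y\rangle\le0\ \text{ for all }j,x,y,\quad\text{with equality if }\Lambda_{xy}>0.\tag{15}
$$

If $\Lambda_{xy}>0$, subtracting the two equalities gives

$$
0=\gamma\langle u_j,(R_x-I)D_xv_y\rangle=\langle D_x^*u_j,R_xD_xv_y\rangle.
$$

Letting $\gamma\to\infty$ once more,

$$
\langle D_x^*u_j,D_xv_y\rangle=0\quad\text{for all }j,\text{ if }\Lambda_{xy}>0.\tag{16}
$$

*Step 3: a square appears.* Let $\Lambda_{xy}>0$ and $\Delta=r_{a(x)}-r_{a(y)}$. Both $D_x-D_y$ and $D_x^*-D_y^*$ are multiplication by $\Delta$. Therefore

$$
\int\Delta^2u_yv_y\,d\mu=\langle D_x^*u_y,D_xv_y\rangle-\langle D_y^*u_y,D_xv_y\rangle+\langle D_y^*u_y,D_yv_y\rangle-\langle D_x^*u_y,D_yv_y\rangle.
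$$

We evaluate the four terms, with their signs, using (12).

- The first is zero by (16).
- The second equals $\sum_j\Lambda_{jy}\langle u_j,D_xv_y\rangle$, which is zero by (15).
- The third equals $\sum_{j,z}\Lambda_{jy}\Lambda_{yz}\langle u_j,v_z\rangle$. It is zero by (14), because $\sum_z\Lambda_{yz}=0$.
- The fourth equals $\sum_z\Lambda_{yz}\langle u_y,D_xv_z\rangle$. By (15), the summand with $z=y$ is zero and the others are nonpositive.

Hence $\int\Delta^2u_yv_y\,d\mu\le0$, and so $\Delta=0$ a.s. By irreducibility all the $r_{a(x)}$ coincide a.s., a contradiction. ∎

Continuous time matters here. In discrete time with independent, identically distributed environments, drawing the action afresh from a fixed distribution is already optimal (Kelly 1956; see Rivoire and Leibler 2011).

### 4.2 Uninvadable regimes are Nash rest points

**Theorem 3.** *Consider a regime of a classical population game whose residents are switchers with at most $m$ states each. The following are equivalent.*

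*(a) No switcher with at most $m+1$ states invades.*

*(b) The measure $\mu$ is concentrated at one rest point, whose distribution of actions is a Nash equilibrium.*

*(c) The regime is uninvadable.*

**Proof.** Assume (a). Each resident has exponent zero. By Theorem 2, all its actions have a.s. the same $r_a$, and then $\int r_a\,d\mu=0$.

Let $a$ and $a'$ be actions of two residents. Consider the two-state switcher that alternates between them at rate $1$. For it, (4) reads

$$
k=\frac{\dot v_1}{v_1}+r_a+\frac{v_2}{v_1}-1=\frac{\dot v_2}{v_2}+r_{a'}+\frac{v_1}{v_2}-1.
$$

The logarithmic derivatives have mean zero, so its exponent satisfies

$$
2\lambda=\int\frac{(v_1-v_2)^2}{v_1v_2}\,d\mu.
$$

Since $\lambda\le0$, we get $v_1=v_2$ and hence $r_a=r_{a'}$ a.s.

All actions in use therefore have the same $r_a$. The common value is zero, because $\sum_ap_ar_a=0$. Along almost every orbit, (2) reduces to $\dot n_s=n_s\Lambda_s$, whose solutions converge. By recurrence almost every point is a rest point, and by ergodicity $\mu$ is concentrated at one of them. No one-state switcher invades there, so $r_a\le0$ for all $a$. This proves (b).

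Under (b), the growth matrix of any strategy has row sums $r_{a(x)}\le0$. This gives (c), and (c) implies (a). ∎

The bound $m+1$ cannot in general be replaced by $m$. On an interior cycle of the zero-sum Rock-Scissors-Paper game we have $m=1$, and every one-state strategy has exponent zero.

Theorem 3 applies to every periodic or chaotic regime of the classical replicator equation. It also applies to limit cycles maintained by spontaneous mutation, such as those of Mobilia (2010). Whatever the positive mutation rate, that population is a three-state switcher, and its cycle is invaded by a switcher with at most four states.

### 4.3 Limit case: mutants with many states

The preceding theorems give only the sign of the exponent. Its size is governed by the mean **Nash gap**

$$
G=\int\max_ar_a\,d\mu,
$$

which is the growth rate of a lineage that always plays a best reply. Let $h$ be the Kolmogorov–Sinai entropy of $\theta_1$ with respect to $\mu$.

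**Theorem 4.** *For every regime of a classical population game, with residents of any kind,*

$$
G-h\le\sup_{\text{switchers}}\lambda\le G.
$$

*In particular, the supremum equals $G$ for periodic and quasiperiodic regimes.*

The proof is in Appendix 2. That ignorance of the environment costs at most its entropy is Kelly's principle (Kelly 1956; Kussell and Leibler 2005; Rivoire and Leibler 2011). The point to be checked is that it holds for individuals who have no clock other than their own random switching.

## 5 Example: Owner-Intruder game

We take the game of Argasinski and Rudnicki (2019). Let $n_O\le1$ and $n_I$ be the numbers of Owners and Intruders per nest site. Owners produce Intruders at rate $\Phi$. The background mortalities are $\Psi_O,\Psi_I>0$, with $\Phi>\Psi_O$.

An Intruder inspects sites at rate $1$. It settles in a free site and contests an occupied one. A Hawk beats a Dove, and equal actions win with probability $1/2$. Each of two fighting Hawks survives with probability $s\in(0,1)$. If $H^O$ and $H^I$ are the proportions playing Hawk in the two roles, then

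$$
\begin{aligned}
\dot n_O&=(1-n_O)n_I-\Psi_On_O-(1-s)\phi,\\
\dot n_I&=\Phi n_O-(1-n_O+\Psi_I)n_I-(1-s)\phi,
\end{aligned}
\qquad \phi=H^OH^In_On_I.\tag{17}
$$

The rates are polynomial in the class densities. Hawk, Dove, Bourgeois and Anti-Bourgeois are communicating in every regime, since $n_O<1$ on a compact invariant set. We also allow residents with any finite memory, for example of past victories and defeats.

**Corollary.** *Let $\kappa>0$, and consider an uninvadable regime with a communicating resident. Then either $H^O=H^I$ a.s., or $n_O,n_I,H^O,H^I$ are a.s. constant and at least one role uses a single action.*

So an uninvadable population in which the two roles differ in aggression cannot oscillate in these quantities.

**Proof.** Apply Theorem 1 and put $\rho=V_I/V_O$. Against opponents who play Hawk with probability $H$, the advantage of Hawk over Dove in one contest, in units of $V_O$, is

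$$
\tfrac12\big[(1-\rho)-H(1-s)(1+\rho)\big].\tag{18}
$$

By analyticity and ergodicity, each class is either a.s. absent or a.s. present. If both roles use both actions, (18) vanishes at $H^O$ and at $H^I$, so these are equal.

Suppose that exactly one role uses both actions. Then (18) vanishes identically at $H=0$ or at $H=1$. So $\rho$ is the constant $1$ or the constant $\rho_0=s/(2-s)$. For constant $\rho$, equation (7) gives

$$
\max_a\mathcal H_{(I,a)}=\rho\max_a\mathcal H_{(O,a)}.
$$

For $\rho=1$ this reads $-\Psi_I=\Phi-\Psi_O$, which is false. For $\rho=\rho_0$, Hawk is a best reply in both roles, and it reads

$$
(1-\rho_0)(1-H^On_O)-\rho_0\Psi_I=\rho_0\big[\rho_0\Phi-\Psi_O-(1-\rho_0)H^In_I\big].
$$

Hence $H^On_O-\rho_0H^In_I$ equals a constant $J$. If $H^O=1$, then $\phi=n_O(n_O-J)/\rho_0$ with $n_O\ge J$. If $H^I=1$, then $\phi=n_I(J+\rho_0n_I)$ with $J+\rho_0n_I\ge0$. In the remaining case, where both roles use a single action, $\phi$ is $0$ or $n_On_I$.

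In each of these cases $\phi$ is a nondecreasing function of $n_O$ and $n_I$ on a convex region. So (17) is a closed planar system with negative divergence, and it has no periodic orbit there. Recurrent orbits in the plane are periodic or stationary. By recurrence and ergodicity $n_O$ and $n_I$ are therefore constant, and then so are $H^O$ and $H^I$. ∎

## 6 Discussion

Cycles and chaos are often taken as evidence that static game theory misses the outcomes of selection. Whether such regimes resist invasion depends on which mutants are allowed. Under the assumptions of Theorem 1, finite internal states are enough to restore the criterion of Houston and McNamara at almost every moment, with no separation of timescales. For classical games played by switchers, they restore the Nash criterion itself.

Theorem 2 also bears on bet-hedging. Switching rates can be optimized for a fixed set of states. But in continuous time, no irreducible constant-rate switcher that actually hedges between different growth rates is optimal once a state may be added.

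The results have limits.

- Memory is free in our model, and the exponents in Theorems 1–3 may be small. Theorem 4 shows that, in classical games, a cost below $G-h$ that does not depend on the number of states cannot prevent invasion.
- Theorem 1 gives no bound on the number of states that the mutant needs.
- We characterize regimes that resist invasion. We do not show that successive invasions converge to one.

Two questions remain open. The first is whether sightings can be dropped from Theorem 1 when there are several situations. The second is whether, in a fixed classical game, increasingly complex switchers can sustain chaotic regimes whose best invasion exponents tend to zero while their Nash gaps do not. By Theorem 4, the entropy of such regimes would asymptotically have to be at least their Nash gap.

## Appendix 1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The matrices $U(t,t+1)$ have entries between positive constants. They therefore contract Hilbert's projective metric uniformly (Birkhoff 1957). Hence $U(0,t)\mathbf 1$, normalized to have sum one, converges to a vector $v(0)$ whose entries are bounded below, and $U(0,t)v(t)$ is a multiple of $v(0)$. Differentiation gives $\dot v+Av=kv$ with $k=\mathbf 1^{\top}Av$.

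The matrices

$$
\operatorname{diag}(v(t_0))^{-1}\,\hat U(t_0,t)\operatorname{diag}(v(t))
$$

are stochastic, and their entries are bounded below when $t-t_0=1$. By Doeblin's argument, their rows converge as $t_0\to-\infty$ to a common probability vector $\pi(t)$ with entries bounded below. The error is exponentially small in $t-t_0$, uniformly on $\Omega$.

Put $u_x=\pi_x/v_x$. Then $uv=1$ and $u(t_0)\hat U(t_0,t)=u(t)$, which gives the equation for $u$. The convergence of the rows is the stated estimate for $\hat U$. That estimate and the ergodic theorem give $\lambda=\int k\,d\mu$. ∎

**Proof of Lemma 2.** Let $\chi=uw$, a bounded scalar function. Since $u(w-\chi v)=0$, Lemma 1 shows that

$$
g=\int_0^\infty e^{tL}(w-\chi v)\,dt
$$

converges uniformly. It is bounded and satisfies $Lg=-(w-\chi v)$.

Define $\tilde v_X=v+\varepsilon g$ on $X$. On $Y$, let $\tilde v_Y$ be the bounded solution of

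$$
(\mathcal D+M-k-\varepsilon\chi)\tilde v_Y+B\tilde v_X=0.
$$

For small $\varepsilon$, the entries of $\tilde v_X$ are bounded below by a positive constant. The integral formula (6), with $k+\varepsilon\chi$ in place of $k$ and $\tilde v_X$ in place of $v$, shows that $\tilde v_Y$ exists, is nonnegative and equals $v_Y+O(\varepsilon)$ uniformly.

Let $A_\varepsilon$ be the matrix of the new strategy. The vector $(\mathcal D+A_\varepsilon-k-\varepsilon\chi)\tilde v$ vanishes on $Y$. On $X$ it equals

$$
\varepsilon Lg+\varepsilon(w-\chi v)+O(\varepsilon^2)=O(\varepsilon^2).
$$

So there is a constant $C$ such that every positive solution of $\dot n=nA_\varepsilon$ satisfies

$$
\frac d{dt}(n\tilde v)\ge(k+\varepsilon\chi-C\varepsilon^2)\,n\tilde v.
$$

Since $\tilde v$ is bounded and $\int\chi\,d\mu=\langle u,w\rangle$, the ergodic theorem gives the claim. ∎

## Appendix 2 Proof of Theorem 4

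The row sums of (11) are at most $\max_ar_a$, which gives the upper bound.

For the lower bound, fix $\delta>0$ and integers $\ell,N\ge2$. Let $a^*(\omega)$ be the first action that maximizes $r_a(\omega)$. Consider the word

$$
\beta(\omega)=\big(a^*(0),a^*(\delta),\dots,a^*((\ell-1)\delta)\big).
$$

Let $\nu$ be its law under $\mu$, and let $\operatorname{Ent}(\nu)$ be the Shannon entropy of $\nu$. The map $\theta_\delta$ has entropy $\delta h$ by Abramov's formula, so

$$
\lim_{\ell\to\infty}\frac{\operatorname{Ent}(\nu)}{\ell\delta}\le h.\tag{19}
$$

*The mutant.* It draws a word from $\nu$ and plays its letters in order. Each letter lasts for $N$ stages, and each stage is left at rate $N/\delta$. After the last stage it draws a new word independently. This is a switcher. By the Feynman–Kac formula, its total density at time $T$, starting from unit mass at the beginning of a random word, is

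$$
\mathbb E\exp\int_0^Tr_{a(x_t)}(t)\,dt,\tag{20}
$$

where $x_t$ is its Markov chain of states.

*The clock.* The number of completed stages is a Poisson process $\Pi(t)$, independent of the words. The clock error $\delta\Pi(t)/N-t$ is a martingale with independent increments and variance $\delta t/N$.

Fix $\tau>0$ and consider a time interval of length $\tau$. As $N\to\infty$, the increment of the error stays within $\delta/2$ of zero with probability tending to one, by Doob's inequality. It ends with either prescribed sign with probability tending to $1/2$.

Take $N$ large. With probability at least $1/3$, an error that starts in $[-\delta/2,\delta/2]$ then stays in $[-\delta,\delta]$ and ends in $[-\delta/2,\delta/2]$. Hence the error stays in $[-\delta,\delta]$ up to time $T$ with probability at least $3^{-\lceil T/\tau\rceil}$.

*The estimate.* Let $T=q\ell\delta$ with $q$ an integer. Restrict (20) to this event for the clock, and to the event that the first $q+1$ words drawn are $\beta(\theta_{j\ell\delta}\omega)$, $j=0,\dots,q$. The action played at any time $t\le T$ is then a best reply at some time within $2\delta$ of $t$. By uniform continuity it earns at least $\max_ar_a(t)-\eta(\delta)$, where $\eta(\delta)\to0$ as $\delta\to0$. The logarithm of (20) is therefore at least

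$$
\int_0^T\max_ar_a(t)\,dt-T\eta(\delta)+\sum_{j=0}^q\log\nu\big(\beta(\theta_{j\ell\delta}\omega)\big)-\lceil T/\tau\rceil\log3.
$$

Divide by $T$, let $q\to\infty$ using the ergodic theorem, and integrate over $\omega$. We obtain

$$
\lambda\ge G-\eta(\delta)-\frac{\operatorname{Ent}(\nu)}{\ell\delta}-\frac{\log3}{\tau}.
$$

Choose $\delta$ small, then $\ell$ and $\tau$ large, and finally $N$ large. By (19), the supremum of $\lambda$ is at least $G-h$. ∎
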